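# An Elementary Stability Proof for Multi-Area Feedback-Based Optimization of Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Farhat *et al.* introduced a hierarchical controller for Distributed Energy Resources (DERs). Their main theorem gives a unique, globally exponentially stable equilibrium when a coupling matrix satisfies $\mathsf M+\mathsf M^{\mathsf T}\succ0$ and the gains are small. It assumes a linear grid model, strongly convex costs and convex capacity sets, and its proof rests on Fenchel duality and a convergence theorem for variational inequalities. We give a proof in the same setting that needs neither: it adds two optimality conditions, applies the Cauchy–Schwarz inequality, and expands one square. The constants in the arXiv statement must be corrected in five places, and we show by example that the statement is false if any one correction is omitted. With the corrected constants we obtain the full conclusion, under a weaker gain condition that involves only the largest gain.

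**Index Terms**—Feedback-based optimization, multi-area control, distributed energy resources, exponential stability, contraction.

## I. Introduction

Distribution feeders increasingly host resources that can support the transmission grid, but these resources belong to stakeholders who do not share their models or measurements. Farhat, Ekomwenrenren, Simpson-Porco, Farantatos, Patel and Haddadi [1] address this by dividing a feeder into a tree of control areas. Each area has a Local Controller (LC) that updates its multipliers from local measurements and then solves a local dispatch problem.

The LCs interact through a grid that none of them models completely, so stability requires proof. The guarantee offered in [1, Theorem IV.1] also underlies the tuning procedure of that paper. It is therefore useful to have a derivation in which every constant can be checked by hand.

*Literature Review:* We seek an argument that (i) treats projected multiplier updates combined with exact local minimization, (ii) allows model error and coupling between areas, (iii) allows a different gain for each multiplier, and (iv) uses only elementary tools.

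The proof in [1] addresses (i)–(iii), and we know of no different proof of the theorem. It writes the dispatch as the gradient of the convex conjugate of an extended-valued function, and invokes the duality between strong convexity and smoothness [2]. It then splits the dual dynamics into four operators, bounds them with the help of two auxiliary matrices, and concludes from a theorem on projection methods for variational inequalities [3, Theorem 12.1.2].

Related results concern other controllers. The primal-dual scheme of [4] is centrally coordinated. In [5], diagonal dominance of the sensitivity matrix yields stability of a decentralized gradient controller, without constraints and with a common gain. Unequal gains are studied in [6] for quadratic programs, using a regularization that depends on the gains. Closest to our treatment of (iii) is [7], where multi-area projected gradient controllers are analyzed in the norm weighted by the inverse gains, so that only the largest gain is restricted. That analysis assumes cocoercivity and invokes a theorem on forward-backward splitting.

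*Statement of Contributions:* We prove the stability theorem of [1], with corrected constants, by an argument meeting (i)–(iv). One inequality between two local dispatches replaces everything for which conjugates were used. One estimate per area, which is a row of $\mathsf M$, replaces the four-operator decomposition. Since the projection acts on each coordinate separately, expanding a square then replaces the variational inequality theorem. Beyond first-order optimality and Cauchy–Schwarz, we use only Banach's fixed-point theorem. The calculation also gives an explicit rate and removes the ratio of largest to smallest gain from the gain condition. Three examples show that the corrections cannot be omitted.

The ingredients are not new. The matrix $\mathsf M$, and the separation of each local model from the rest of the grid, come from [1], whose proof also rests ultimately on a contraction. Adding two optimality conditions is a standard device; see the proofs of [8, Theorem 1] and [9, Lemma 4]. Expanding the square is the classical analysis of a forward step [3], [10], and we use the weighted norm as in [7]. Our contribution is to apply these steps directly to the controller, which makes the intermediate theory unnecessary.

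*Paper Organization:* Section II recalls the closed-loop system. Section III states the theorem and compares it with the original. Section IV gives the counterexamples, and Section V concludes. The Appendix contains the whole proof.

## II. Overview of the Hierarchical Control Structure

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Dropping the area index denotes stacking for vectors, and the block-diagonal matrix for $\mathbf C$, $\mathbf R^{\rm d}$ and $\boldsymbol\alpha$. The assumptions below are those of [1].

### A. Feeder Architecture and Grid Model

The areas $1,\dots,N$ form a tree with root $1$. We write $\mathsf P(i)$ for the parent of area $i$, and set $\mathcal A_{ji}=1$ if $j=\mathsf P(i)$ and $\mathcal A_{ji}=0$ otherwise.

Area $i$ chooses DER set-points $\mathbf x_i$ in a nonempty closed convex set $\mathcal X_i$. Its cost $f_i$ is continuously differentiable and $m_i$-strongly convex, with $m_i>0$. It measures interface powers, voltages and currents $\mathbf y_i=\mathrm{col}(\mathbf p_{i,0},\mathbf q_{i,0},\mathbf v_i,\mathbf i_i)$, which obey

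$$
\mathbf y_i=\sum_{j=1}^N\mathbf K_{ij}\mathbf x_j+\mathbf k_i \tag{1}
$$

for constant $\mathbf K_{ij}$ and $\mathbf k_i$. The LC knows only an approximation $\mathbf K_i$ of $\mathbf K_{ii}$. Its operating constraints are

$$
\begin{gathered}
\pm s_i(\mathbf 1^{\mathsf T}\mathbf p_{i,0}-T_i^{\rm p}\mathbf x_{\mathsf P(i)})\le E_{i_{\rm p}},\qquad
\pm s_i(\mathbf 1^{\mathsf T}\mathbf q_{i,0}-T_i^{\rm q}\mathbf x_{\mathsf P(i)})\le E_{i_{\rm q}},\\
\underline{\mathbf v}_i\le\mathbf v_i\le\overline{\mathbf v}_i,\qquad \mathbf i_i\le\overline{\mathbf i}_i .
\end{gathered}
$$

Here $T_i^{\rm p},T_i^{\rm q}$ extract the parent's power request, and $s_i\in\{0,1\}$ switches tracking on or off. We stack these constraints as $\mathbf C_i\mathbf y_i+\mathbf b_i+\mathbf D_i\mathbf x_{\mathsf P(i)}\le0$. For the root, the request is a constant included in $\mathbf b_1$, and the last term is absent.

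### B. LC Control Algorithm

Each LC has a diagonal gain matrix $\boldsymbol\alpha_i\succ0$, a diagonal dual regularization $\mathbf R_i^{\rm d}\succeq0$, and a primal regularization $r_i^{\rm p}\ge0$. The function $F_i=f_i+\frac12r_i^{\rm p}\|\cdot\|^2$ is strongly convex with parameter $\sigma_i=m_i+r_i^{\rm p}$. Every multiplier vector $\mathbf d_i$ therefore determines a unique dispatch

$$
\chi_i(\mathbf d_i)=\operatorname*{arg\,min}_{\mathbf x_i\in\mathcal X_i}\ F_i(\mathbf x_i)+\mathbf d_i^{\mathsf T}\mathbf C_i\mathbf K_i\mathbf x_i .
$$

In the compact form analyzed in [1, Appendix], all areas simultaneously perform

$$
\mathbf d_i^+=\mathcal P_{\ge0}\Big(\mathbf d_i+\boldsymbol\alpha_i\big(\mathbf C_i\mathbf y_i+\mathbf b_i+\mathbf D_i\mathbf x_{\mathsf P(i)}-\mathbf R_i^{\rm d}\mathbf d_i\big)\Big),\qquad
\mathbf x_i^+=\chi_i(\mathbf d_i^+), \tag{2}
$$

where $\mathcal P_{\ge0}$ replaces negative entries by zero.

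The closed-loop state is $\mathbf z=(\mathbf x,\mathbf d)$. An equilibrium $\mathbf z^\star$ is *globally exponentially stable* if there are $c>0$ and $\theta\in(0,1)$ such that every trajectory satisfies $\|\mathbf z(t)-\mathbf z^\star\|\le c\,\theta^t\|\mathbf z(0)-\mathbf z^\star\|$ for all $t\ge0$.

## III. Stability Analysis and Tuning

### A. Closed-Loop Stability Analysis

Let $\mathbf S$ be the sensitivity of the stacked constraints to $\mathbf x$. Its blocks are $\mathbf S_{ij}=\mathbf C_i\mathbf K_{ij}+\mathbf D_i$ if $j=\mathsf P(i)$, and $\mathbf S_{ij}=\mathbf C_i\mathbf K_{ij}$ otherwise. This is the matrix $\mathbf{CK}+\mathbf D\boldsymbol{\mathcal A}^{\mathsf T}$ of [1], an expression that fixes the orientation of $\mathcal A$ used above. With $\mathbf K_{\rm d}=\mathrm{blkdiag}(\mathbf K_1,\dots,\mathbf K_N)$, put

$$
\ell_j=\frac{\|\mathbf C_j\|\|\mathbf K_j\|}{\sigma_j},\qquad
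\ell=\frac{\|\mathbf C\|\|\mathbf K_{\rm d}\|}{\min_i\sigma_i},\qquad
e_{ij}=\begin{cases}\|\mathbf C_i\|\|\mathbf K_{ii}-\mathbf K_i\|,&i=j,\\ \|\mathbf C_i\|\|\mathbf K_{ij}\|+\mathcal A_{ji}\|\mathbf D_i\|,&i\ne j,\end{cases}
$$

so that $\ell_j\le\ell$ for every $j$. The constants of the theorem are

$$
\mathsf L=\|\mathbf R^{\rm d}\|+\ell\,\|\mathbf S\|,\qquad
\mathsf M_{ij}=\begin{cases}\lambda_{\min}(\mathbf R_i^{\rm d})-e_{ii}\ell_i,&i=j,\\ -e_{ij}\ell_j,&i\ne j.\end{cases} \tag{3}
$$

**Theorem III.1 (Closed-Loop Stability).** *Under the assumptions of Section II, let $\mathsf L$ and $\mathsf M$ be given by (3), and suppose that $\mathsf M+\mathsf M^{\mathsf T}\succ0$. Then (1)–(2) has exactly one equilibrium $(\mathbf x^\star,\mathbf d^\star)$, which does not depend on the gains. It is globally exponentially stable whenever*

$$
\lambda_{\max}(\boldsymbol\alpha)<\lambda_{\min}(\mathsf M+\mathsf M^{\mathsf T})/\mathsf L^2, \tag{4}
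$$

*and hence, in particular, whenever*

$$
\lambda_{\max}(\boldsymbol\alpha)^2/\lambda_{\min}(\boldsymbol\alpha)<\lambda_{\min}(\mathsf M+\mathsf M^{\mathsf T})/\mathsf L^2. \tag{5}
$$

We prove this in the Appendix. The hypothesis forces $\mathbf R^{\rm d}\succ0$, so $\mathsf L>0$ and all sufficiently small gains satisfy (4).

The entries of $\mathsf M$ follow the signal path. A unit change in the multipliers of area $j$ moves its dispatch by at most $\ell_j$. This changes the constraints of area $i$ by at most $e_{ij}\ell_j$ beyond what the local model of area $i$ predicts. The hypothesis asks that the regularization absorb these unpredicted changes.

### B. Relation to the Original Statement

Theorem IV.1 of [1] asserts a unique equilibrium, and global exponential stability under (5). Its printed constants differ from (3) in the five places listed in Table I. We refer to the arXiv text of January 2024, and have not compared the journal text.

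**Table I.** Corrections to the constants.

| | Term | Printed in [1] | Used in (3) |
|---|---|---|---|
| (a) | First term of $\mathsf L$ | $\Vert\mathbf R^{\rm d}\Vert/\min_i\sigma_i$ | $\Vert\mathbf R^{\rm d}\Vert$ |
| (b) | First term of $\mathsf M_{ii}$ | $\Vert\mathbf R_i^{\rm d}\Vert$ | $\lambda_{\min}(\mathbf R_i^{\rm d})$ |
| (c) | Model-error term of $\mathsf M_{ii}$ | $\Vert\mathbf D_i\Vert e_{ii}\ell_i$ | $e_{ii}\ell_i$ |
| (d) | Size of the parent term in $\mathsf M_{ij}$ | $\Vert\mathbf D_i\Vert\Vert\mathbf C_j\Vert/\sigma_j$ | $\Vert\mathbf D_i\Vert\Vert\mathbf C_j\Vert\Vert\mathbf K_j\Vert/\sigma_j$ |
| (e) | Indicator of the parent term in $\mathsf M_{ij}$ | $\mathcal A_{ij}$ | $\mathcal A_{ji}$ |

Items (c) and (d) appear to be transcription errors, since the Appendix of [1] has the corrected factors. Section IV shows that the theorem is false as printed. It also shows that restoring any single printed expression in (3) gives a false statement, even under the stricter gain condition (5).

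### C. Implications for Tuning

Condition (4) lets each LC choose its gains independently below a common ceiling. Unlike (5), it cannot be violated by lowering a gain. For fixed ratios between the gains, it admits gains larger than those allowed by (5) by the factor $\lambda_{\max}(\boldsymbol\alpha)/\lambda_{\min}(\boldsymbol\alpha)$. This factor is $10^9$ for the default ratios in [1, Table II].

## IV. Case Studies

We give three examples that justify Table I; the proof of Theorem III.1 does not use them. They are chosen for hand calculation rather than physical realism, and have no bearing on the simulations in [1].

In each example, every area has one resource $\mathbf x_i=(p_i,q_i)\in\mathcal X_i=\mathbb R^2$, with $f_i=\frac{m_i}{2}\|\mathbf x_i\|^2$ and $r_i^{\rm p}=0$. Areas are single-phase and monitor one voltage and one current, so $\|\mathbf C_i\|=\sqrt2$. Tracking tolerances equal $1$, and $s_1=0$, so $\mathbf D_1=0$. We write $\zeta$ for the current multiplier of area 1.

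Measurements not specified below are constant in both the grid and the local models, with interface powers zero and voltages and currents within their limits. Consequently every dispatch has $q_i=0$, and multipliers not named below remain at zero when started there.

### A. One Area with an Exact Model

Let $N=1$, $m_1=3$, $\mathbf R^{\rm d}=I$, $\ \mathbf i_1-\overline{\mathbf i}_1=1+p_1$, and $\mathbf K_1=\mathbf K_{11}$. Then $\mathsf M=1$ under either version of (b)–(e). The printed value of $\mathsf L$ is $(1+\sqrt2)/3<1$, with which $\boldsymbol\alpha=2I$ satisfies (5). However, $p_1=-\zeta/3$, so

$$
\zeta^+=\max\{0,\ 2-\tfrac53\zeta\}.
$$

This has the periodic orbit $0,2,0,2,\dots$. The printed theorem is therefore false, and (a) is needed.

If the current instead satisfies $\mathbf i_1-\overline{\mathbf i}_1=1$, with $\mathbf K_1=\mathbf K_{11}=0$, then (3) gives $\mathsf M=\mathsf L=1$. The same orbit occurs at $\boldsymbol\alpha=2I$, so equality cannot be allowed in (4).

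### B. One Area with Model Error

Let $N=1$, $m_1=1$, $\ \mathbf i_1-\overline{\mathbf i}_1=1-p_1$, and $\mathbf K_1=-\mathbf K_{11}$. Give $\zeta$ the regularization $1$, and all other multipliers the regularization $5$. Then $p_1=-\zeta$, and for $\zeta\ge0$,

$$
\zeta^+=\zeta+\alpha_\zeta .
$$

There is no equilibrium for any choice of gains. Here $e_{11}\ell_1=4$, so (3) gives $\mathsf M=-3$. Restoring (b) gives $\mathsf M=5-4>0$, and restoring (c) gives $\mathsf M=1-0>0$. Both corrections are needed.

### C. Two Coupled Areas

Let area 2 track the request $(p_1,q_1)$ of area 1, so that $s_2=1$ and $\|\mathbf D_2\|=\sqrt2$. Take $m_1=1$, $m_2=100$, $\mathbf R_1^{\rm d}=500I$, $\mathbf R_2^{\rm d}=0.01I$, exact local models $\mathbf K_i=\mathbf K_{ii}$, and

$$
\mathbf i_1-\overline{\mathbf i}_1=20p_1-100p_2-50,\qquad \mathbf p_{2,0}=p_2 .
$$

Let $\lambda,\mu$ be the active power tracking multipliers of area 2. The dispatches are $p_1=-20\zeta$ and $p_2=(\mu-\lambda)/100$. In (2), the gains of $(\zeta,\lambda,\mu)$ multiply the entries of

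$$
\big(20p_1-100p_2-50-500\zeta,\quad p_2-p_1-1-0.01\lambda,\quad p_1-p_2-1-0.01\mu\big).
$$

This vector equals $(-50,-1,-1)$ at $(\zeta,\lambda,\mu)=(0,0,0)$, and $(0,0,-11.5)$ at $(1,950,0)$. Both points are therefore equilibria for all gains.

Formula (3) gives

$$
\mathsf M=\begin{bmatrix}500&-2\\-40&0.01\end{bmatrix}.
$$

With this diagonal, $\mathsf M+\mathsf M^{\mathsf T}\succ0$ is equivalent to $(\mathsf M_{12}+\mathsf M_{21})^2<20$, which fails. Restoring (d) changes only $\mathsf M_{21}$, to $-2$, and restoring (e) changes only $\mathsf M_{21}$, to $0$. In either case the test is passed although the equilibrium is not unique. Both corrections are needed.

## V. Conclusions

For a linear grid model with strongly convex costs and convex capacity sets, the stability theorem of [1] follows from a direct comparison of two controller updates, once its constants are corrected as in (3). The comparison needs no conjugate functions or variational inequality theory, and it restricts only the largest gain. Like the original theorem, ours does not cover DER dynamics, or the filters and proportional-derivative terms used in the simulations of [1]. Extending the argument to these is a natural next step.

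## Appendix

*Proof of Theorem III.1:* Let $\Phi(\mathbf d)$ be the multiplier update in (2), evaluated using (1) at $\mathbf x=\chi(\mathbf d)$. For $t\ge1$ every trajectory satisfies $\mathbf x(t)=\chi(\mathbf d(t))$ and $\mathbf d(t+1)=\Phi(\mathbf d(t))$. The equilibria are the pairs $(\chi(\mathbf d),\mathbf d)$ with $\Phi(\mathbf d)=\mathbf d$.

Assume (4), that is, $\varepsilon:=\lambda_{\min}(\mathsf M+\mathsf M^{\mathsf T})-\lambda_{\max}(\boldsymbol\alpha)\mathsf L^2>0$. We show that $\Phi$ is a contraction in the norm $\|\mathbf d\|_{\boldsymbol\alpha^{-1}}=(\mathbf d^{\mathsf T}\boldsymbol\alpha^{-1}\mathbf d)^{1/2}$. Take any $\mathbf d,\mathbf d'$, with dispatches $\mathbf x,\mathbf x'$, and set

$$
\boldsymbol\delta=\mathbf d-\mathbf d',\qquad \boldsymbol\xi=\mathbf x-\mathbf x',\qquad \mathbf g=\mathbf R^{\rm d}\boldsymbol\delta-\mathbf S\boldsymbol\xi,\qquad u_i=\|\boldsymbol\delta_i\| .
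$$

Optimality of $\mathbf x_i$ and $\mathbf x_i'$ over the convex set $\mathcal X_i$ gives

$$
\big(\nabla F_i(\mathbf x_i)+\mathbf K_i^{\mathsf T}\mathbf C_i^{\mathsf T}\mathbf d_i\big)^{\mathsf T}\boldsymbol\xi_i\le0,\qquad
-\big(\nabla F_i(\mathbf x_i')+\mathbf K_i^{\mathsf T}\mathbf C_i^{\mathsf T}\mathbf d_i'\big)^{\mathsf T}\boldsymbol\xi_i\le0 .
$$

Adding these and using strong convexity, we obtain

$$
\sigma_i\|\boldsymbol\xi_i\|^2\le-\boldsymbol\delta_i^{\mathsf T}\mathbf C_i\mathbf K_i\boldsymbol\xi_i . \tag{6}
$$

By Cauchy–Schwarz, $\|\boldsymbol\xi_i\|\le\ell_iu_i$. Hence $\|\boldsymbol\xi\|\le\ell\|\boldsymbol\delta\|$ and $\|\mathbf g\|\le\mathsf L\|\boldsymbol\delta\|$. The right side of (6) is also nonnegative, so subtracting it from $\boldsymbol\delta_i^{\mathsf T}\mathbf g_i$ gives

$$
\begin{aligned}
\boldsymbol\delta_i^{\mathsf T}\mathbf g_i
&\ge\boldsymbol\delta_i^{\mathsf T}\Big(\mathbf R_i^{\rm d}\boldsymbol\delta_i-\mathbf C_i(\mathbf K_{ii}-\mathbf K_i)\boldsymbol\xi_i-\sum_{j\ne i}\mathbf S_{ij}\boldsymbol\xi_j\Big)\\
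&\ge\lambda_{\min}(\mathbf R_i^{\rm d})u_i^2-u_i\sum_{j}e_{ij}\ell_ju_j\;=\;u_i(\mathsf Mu)_i .
\end{aligned} \tag{7}
$$

The arguments of $\mathcal P_{\ge0}$ in $\Phi(\mathbf d)$ and $\Phi(\mathbf d')$ differ by $\boldsymbol\delta-\boldsymbol\alpha\mathbf g$, and $\mathcal P_{\ge0}$ does not enlarge the absolute difference in any coordinate. Since $\boldsymbol\alpha$ is diagonal, expanding the square and summing (7) over $i$ yields

$$
\begin{aligned}
\|\Phi(\mathbf d)-\Phi(\mathbf d')\|_{\boldsymbol\alpha^{-1}}^2
&\le\|\boldsymbol\delta\|_{\boldsymbol\alpha^{-1}}^2-2\boldsymbol\delta^{\mathsf T}\mathbf g+\mathbf g^{\mathsf T}\boldsymbol\alpha\mathbf g\\
&\le\|\boldsymbol\delta\|_{\boldsymbol\alpha^{-1}}^2-u^{\mathsf T}(\mathsf M+\mathsf M^{\mathsf T})u+\lambda_{\max}(\boldsymbol\alpha)\mathsf L^2\|\boldsymbol\delta\|^2\\
&\le\big(1-\varepsilon\lambda_{\min}(\boldsymbol\alpha)\big)\|\boldsymbol\delta\|_{\boldsymbol\alpha^{-1}}^2 ,
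\end{aligned} \tag{8}
$$

where the last line uses $\|u\|^2=\|\boldsymbol\delta\|^2\ge\lambda_{\min}(\boldsymbol\alpha)\|\boldsymbol\delta\|_{\boldsymbol\alpha^{-1}}^2$.

By Banach's theorem, the contraction $\Phi$ has a unique fixed point $\mathbf d^\star$; let $\mathbf x^\star=\chi(\mathbf d^\star)$. For $t\ge1$, each step multiplies $\|\mathbf d(t)-\mathbf d^\star\|_{\boldsymbol\alpha^{-1}}$ by at most $\sqrt{1-\varepsilon\lambda_{\min}(\boldsymbol\alpha)}<1$, and $\|\mathbf x(t)-\mathbf x^\star\|\le\ell\|\mathbf d(t)-\mathbf d^\star\|$. For an arbitrary initial state, (2) gives

$$
\|\mathbf d(1)-\mathbf d^\star\|\le\|I-\boldsymbol\alpha\mathbf R^{\rm d}\|\,\|\mathbf d(0)-\mathbf d^\star\|+\|\boldsymbol\alpha\mathbf S\|\,\|\mathbf x(0)-\mathbf x^\star\| .
$$

Together these bounds prove global exponential stability.

Finally, for any $a>0$, the scalar equation $d=\max\{0,d+av\}$ is equivalent to $d\ge0$, $v\le0$, $dv=0$. The equilibria therefore do not depend on the gains, so existence and uniqueness extend from gains satisfying (4) to every diagonal $\boldsymbol\alpha\succ0$. $\square$
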